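\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{assmpt}{\bf Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\uF}{\underline{F}}
\newcommand{\uL}{\underline{L}}
\newcommand{\unu}{\underline{\nu}}

\title{A Short Stability Proof for Plug-and-Play Distributed Control of Linear Multi-Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Lee, and Shim designed identical control agents that compute their own gains by local communication, with the help of one informer node. They proved that the agents stabilize a jointly controllable and observable linear plant once their undirected connected network stops changing. We give a short, self-contained proof of this theorem, with the same algorithm and the same assumptions. Three estimates on an eigenvector replace the composite Lyapunov function of the original proof and give a smaller threshold for the coupling gain. One energy identity handles all three gain estimators. We also give a short proof of their dwell-time theorem, under their restrictions on the number of channels, the sampling rule, and the initialization of joining agents.
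\end{abstract}

\section{Introduction}

A plant with many input-output channels can be controlled by a team of agents, each of which sees one channel and talks to a few neighbors. Following Kim, Lee, and Shim \cite{KLS}, we consider
\begin{equation}\label{eq:plant}
\dot x = Ax+\sum_{i\in\cN(t)}B_iu_i,\qquad y_i=C_ix,\quad i\in\cN(t),
\end{equation}
where $x\in\mathbb R^n$ and $\cN(t)$ is the finite, nonempty set of channels that have an agent at time $t$. Agent $i$ knows only $(A,B_i,C_i)$. After rescaling its input and output, it may assume that
\begin{equation}\label{eq:normal}
\|B_i\|\le1,\qquad \|C_i\|\le1 .
\end{equation}

The controller of \cite{KLS} has three features:
\begin{enumerate}
\item[(F1)] signals are exchanged only between neighbors;
\item[(F2)] every agent computes its gains online from local data;
\item[(F3)] the arrival or departure of an agent does not force the others to restart.
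\end{enumerate}
The main theorem \cite[Theorem 4]{KLS}\footnote{Theorem numbers refer to the version of \cite{KLS} that contains the dwell-time analysis. In an earlier version the main theorem is Theorem 3.} says that this controller stabilizes \eqref{eq:plant} after the last change of the network, provided that the active channels are jointly controllable and observable and the graph is undirected and connected. We prove it, as Theorem~\ref{thm:main}, in Section~\ref{sec:main}. Section~\ref{sec:dwell} treats networks that keep changing; nothing there is needed for the main theorem.

\subsection{Literature survey and the contribution}

Distributed observer-based control of multi-channel plants was developed in \cite{WFLM}, among others, with centrally designed gains. The design in \cite{KLS} removes the central designer by combining Bass' algorithm \cite{Bass}, a network size estimator \cite{DLee}, and proportional-integral (PI) coupling. Later controllers use adaptive gains on directed graphs \cite{Duan}, discontinuous consensus terms \cite{Cao}, or unknown-input observers, with a gain bound obtained from a Lyapunov function and a Schur complement \cite{Zhao}. Distributed solution of Lyapunov equations is also studied in \cite{Malladi}. These papers analyze other algorithms, and we know of no proof of the main theorem of \cite{KLS} besides the original one.

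That proof rests on three appendices. Each changes coordinates by an eigenbasis of a Laplacian and builds a quadratic Lyapunov function with tuned weights. The first also estimates five matrix blocks, and the third imports an eigenvalue bound from \cite{DLee}. We replace them by two short arguments.
\begin{itemize}
\item We test the closed loop on an unstable eigenvector. In root-mean-square norm, the disagreement between the observers bounds the estimation error, and the estimation error bounds the plant state. Strong coupling then forces the disagreement to vanish (Theorem~\ref{thm:sep}).
\item The three estimators are instances of one system, whose plain energy is nonincreasing in a suitable inner product (Lemma~\ref{lem:pi}).
\end{itemize}
Neither argument needs an eigenbasis, a Kronecker product, or a weight to be tuned. The appendices of \cite{KLS} also give explicit convergence rates for the estimators. The stability theorems do not need these rates, and we do not reprove them.

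The controller, the splitting of the error into average and disagreement, and the passage to a limit system are all from \cite{KLS}. The first argument above is small-gain reasoning \cite{Zames} applied to a single eigenvector. The second is the usual invariance argument for PI consensus and saddle-point flows \cite{FYL,WE,GC}. Our contribution is to show that these elementary tools suffice, and that they certify the particular coupling gain that the agents compute.

\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $v^*$ for the conjugate transpose. For a list $v=(v_1,\dots,v_N)$ of vectors, put
\[
\bar v:=\frac1N\sum_i v_i,\qquad |v|_N^2:=\frac1N\sum_i|v_i|^2 .
\]
Graphs are undirected, unweighted, and connected, and $\cN_i$ is the set of neighbors of node $i$. The Laplacian acts on lists by $(\cL v)_i:=\sum_{j\in\cN_i}(v_i-v_j)$. For any inner product on the entries, $\cL$ is self-adjoint and
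\begin{equation}\label{eq:dirichlet}
\sum_i\langle v_i,(\cL v)_i\rangle=\sum_{\text{edges }\{i,j\}}\langle v_i-v_j,v_i-v_j\rangle .
\end{equation}
Hence its kernel consists of the constant lists, and its image consists of the lists with zero sum.

Throughout, $\mu>0$ is a number such that
\begin{equation}\label{eq:gap}
\frac1N\sum_i v_i^*(\cL v)_i\ge\mu|v|_N^2\quad\text{whenever }\bar v=0 .
\end{equation}
For $N\ge2$ the best choice is the second eigenvalue $\lambda_2(\cL)$. The choice $\mu=4/N^2$ is always valid \cite{Mohar}. To see this, it is enough to take real scalars $v_i$ with $\bar v=0$, which fill an interval of length $r$ and midpoint $c$. Then $\sum_iv_i^2\le\sum_i(v_i-c)^2\le Nr^2/4$. The Cauchy--Schwarz inequality along a path from the smallest entry to the largest gives $r^2\le N\sum_{\text{edges}}(v_i-v_j)^2$.

\section{Analysis of the Control Agents}\label{sec:main}

In this section the active agents are labeled $1,\dots,N$ and communicate over a fixed graph $\cG$. We put $B:=[B_1,\dots,B_N]$ and $C:=[C_1^\top,\dots,C_N^\top]^\top$.

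\subsection{Distributed State Observer and State Feedback}

We begin with constant gains, as if they had been supplied to the agents.

\begin{assmpt}[Tentative]\label{ass:tent}
The agents know $N$ and have gains $F_i$ and $L_i$ such that, with $BF:=\sum_iB_iF_i$ and $LC:=\sum_iL_iC_i$, the matrix $H:=\diag(A+BF,\,A+LC)$ satisfies
\begin{equation}\label{eq:lyap}
MH+H^\top M=-2Q
\end{equation}
for some positive definite $M$ and $Q$.
\end{assmpt}

Agent $i$ applies $u_i=F_i\hat x_i$, where
\begin{equation}\label{eq:obs}
\dot{\hat x}_i=A\hat x_i+NB_iF_i\hat x_i+NL_i(C_i\hat x_i-y_i)-\gamma(\cL\hat x)_i .
\end{equation}

\begin{thm}\label{thm:sep}
Under Assumption~\ref{ass:tent}, let $\kappa:=\|M\|/\lambda_{\min}(Q)$, $f\ge N\max_i\|F_i\|$, and $\ell\ge N\max_i\|L_i\|$. The closed loop of \eqref{eq:plant} and \eqref{eq:obs} is exponentially stable if
\begin{equation}\label{eq:sigma}
\gamma\mu>\sigma:=\|A\|+(\ell+f+\kappa f^2)\sqrt{1+\kappa^2\ell^2}.
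\end{equation}
In particular, with $\theta:=\|A\|+\ell+2f$, it is exponentially stable if
\begin{equation}\label{eq:theta}
\gamma\mu>\theta+\theta^2\kappa+f^2\kappa\sqrt{1+\theta^2\kappa^2}.
\end{equation}
\end{thm}

\begin{proof}
Suppose that $(x,\hat x_1,\dots,\hat x_N)$ is a complex eigenvector of the closed loop whose eigenvalue $s$ has $\operatorname{Re}s\ge0$. By \eqref{eq:lyap}, every vector $v$ satisfies $v^*Qv\le\operatorname{Re}\,v^*M(sI-H)v$, and therefore
\begin{equation}\label{eq:res}
|v|\le\kappa\,|(sI-H)v| .
\end{equation}
The same bound then holds for each diagonal block of $H$. Put $e_i:=\hat x_i-x$ and $d_i:=e_i-\bar e$, so that $\bar d=0$. The eigenvector equations are
\begin{align}
sx&=Ax+\textstyle\sum_iB_iF_i\hat x_i,\label{eq:ev1}\\
s\hat x_i&=A\hat x_i+NB_iF_i\hat x_i+NL_iC_ie_i-\gamma(\cL\hat x)_i.\label{eq:ev2}
\end{align}
Recall from \eqref{eq:normal} that $N\|B_iF_i\|\le f$ and $N\|L_iC_i\|\le\ell$.

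First, average \eqref{eq:ev2} over $i$ and subtract \eqref{eq:ev1}. The inputs cancel, the coupling averages to zero, and we get $(sI-A-LC)\bar e=\sum_iL_iC_id_i$. So $|\bar e|\le\kappa\ell|d|_N$ by \eqref{eq:res}. Since $|e|_N^2=|\bar e|^2+|d|_N^2$,
\begin{equation}\label{eq:e}
|e|_N\le\sqrt{1+\kappa^2\ell^2}\;|d|_N .
\end{equation}

Second, \eqref{eq:ev1} reads $(sI-A-BF)x=\sum_iB_iF_ie_i$. So
\begin{equation}\label{eq:x}
|x|\le\kappa f|e|_N,\qquad |\hat x|_N\le(1+\kappa f)|e|_N .
\end{equation}

Third, multiply \eqref{eq:ev2} by $d_i^*/N$, sum over $i$, and take real parts. Since $\bar d=0$ and $\hat x_i-d_i$ does not depend on $i$, we may replace $\hat x$ by $d$ in the terms with $s$, $A$, and $\cL$. Using \eqref{eq:gap}, and then \eqref{eq:e} and \eqref{eq:x}, we obtain
\[
\gamma\mu|d|_N^2\le|d|_N\big(\|A\|\,|d|_N+f|\hat x|_N+\ell|e|_N\big)\le\sigma|d|_N^2 .
\]
Now \eqref{eq:sigma} gives $d=0$. Then $e=0$ by \eqref{eq:e} and $x=0$ by \eqref{eq:x}, which is impossible for an eigenvector.

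Finally, \eqref{eq:theta} implies \eqref{eq:sigma} because
\[
\sigma\le\|A\|+(\ell+f)(1+\kappa\ell)+f^2\kappa\sqrt{1+\kappa^2\ell^2},
\]
where $\|A\|+\ell+f\le\theta$, $(\ell+f)\ell\le\theta^2$, and $\ell\le\theta$.
\end{proof}

\begin{rem}
The condition in \cite[Theorem 1]{KLS} is \eqref{eq:theta} with $\mu=\lambda_2(\cL)$ and with the last term multiplied by $4$. That theorem is therefore contained in Theorem~\ref{thm:sep}.
\end{rem}

\subsection{Removing Assumption \ref{ass:tent}: Computation of $F_i$, $L_i$, and $N$}

Fix $\beta>0$ such that $-A_\beta$ is Hurwitz, where $A_\beta:=A+\beta I$.

\begin{lem}[Bass \cite{Bass}]\label{lem:bass}
If $(A,B,C)$ is controllable and observable, then the equations
\begin{equation}\label{eq:bass}
A_\beta X+XA_\beta^\top=2BB^\top,\qquad A_\beta^\top Y+YA_\beta=2C^\top C
\end{equation}
have unique solutions $X_*$ and $Y_*$, which are positive definite. The gains
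\begin{equation}\label{eq:gains}
F_i=-B_i^\top X_*^{-1},\qquad L_i=-Y_*^{-1}C_i^\top
\end{equation}
satisfy \eqref{eq:lyap} with $M=\diag(X_*^{-1},Y_*)$ and $Q=\beta M$.
\end{lem}

\begin{proof}
The solutions are twice the controllability and observability Gramians of $(-A_\beta,B,C)$. With \eqref{eq:gains}, the equations \eqref{eq:bass} become
\begin{align*}
(A+BF)X_*+X_*(A+BF)^\top&=-2\beta X_*,\\
Y_*(A+LC)+(A+LC)^\top Y_*&=-2\beta Y_* .
\end{align*}
Multiply the first on both sides by $X_*^{-1}$.
\end{proof}

The agents of \cite{KLS} learn $X_*/N$, $Y_*/N$, and $N$ from three estimators. All three have the form
\begin{equation}\label{eq:pi}
\begin{split}
\dot z_i&=g(\cL v)_i,\\
\dot v_i&=a(b_i-D_iv_i)-g(\cL v)_i-g(\cL z)_i,
\end{split}
\end{equation}
with linear maps $D_i$ and arbitrary gains $a,g>0$, which may differ between the estimators. Their data are as follows.
\begin{enumerate}
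\item[(E1)] The states $(v_i,z_i)=(X_i,Z_i)$ are symmetric matrices, the graph is $\cG$, $D_iU=A_\beta U+UA_\beta^\top$, and $b_i=2B_iB_i^\top$.
\item[(E2)] The states $(v_i,z_i)=(Y_i,W_i)$ are symmetric matrices, the graph is $\cG$, $D_iU=A_\beta^\top U+UA_\beta$, and $b_i=2C_i^\top C_i$.
\item[(E3)] The states $(v_i,z_i)=(\nu_i,\psi_i)$ are scalars. The graph is $\cG$ together with a node $0$, the \emph{informer}, which is joined to at least one agent. Here $(D_0,b_0)=(1,0)$, and $(D_i,b_i)=(0,1)$ for $i\ge1$.
\end{enumerate}

\begin{lem}\label{lem:pi}
In (E1), (E2), and (E3), every $v_i(t)$ converges to $v_*=X_*/N$, $Y_*/N$, and $N$, respectively. More precisely, there is a zero-sum list $z_*$, independent of the initial state, such that
\[
p_i:=v_i-v_*,\qquad q_i:=z_i-\bar z-z_{*,i}
\]
obey an exponentially stable linear system on the space $\{\bar q=0\}$. Here the controllability and observability of Lemma~\ref{lem:bass} are assumed, and averages in (E3) include node $0$.
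\end{lem}

\begin{proof}
In each case there is an inner product for which
\begin{equation}\label{eq:pos}
\langle u,D_iu\rangle\ge0\ \text{ for all }i,\qquad \sum_i\langle u,D_iu\rangle>0\ \text{ if }u\ne0 .
\end{equation}
For (E3), take the ordinary product. In (E1) and (E2), all $D_i$ equal one map $D$, and $e^{-tD}$ decays exponentially; in (E1), for example, $e^{-tD}U=e^{-tA_\beta}Ue^{-tA_\beta^\top}$. Take
\[
\langle U,U'\rangle:=\int_0^\infty\operatorname{tr}\big[(e^{-tD}U)^\top(e^{-tD}U')\big]\,dt ,
\]
for which $2\langle U,DU\rangle=\operatorname{tr}(U^\top U)$.

In each case also $\sum_i(b_i-D_iv_*)=0$. So there is a zero-sum list $z_*$ with $g(\cL z_*)_i=a(b_i-D_iv_*)$. Since $\bar z$ is constant, \eqref{eq:pi} becomes
\[
\dot q_i=g(\cL p)_i,\qquad \dot p_i=-aD_ip_i-g(\cL p)_i-g(\cL q)_i .
\]
As $\cL$ is self-adjoint, the cross terms cancel in
\begin{multline*}
\frac12\frac{d}{dt}\sum_i\big(\langle p_i,p_i\rangle+\langle q_i,q_i\rangle\big)\\
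=-a\sum_i\langle p_i,D_ip_i\rangle-g\sum_i\langle p_i,(\cL p)_i\rangle .
\end{multline*}
By \eqref{eq:dirichlet} and \eqref{eq:pos}, the right side is nonpositive. It vanishes only if all $p_i$ are equal, and then only if they are zero. A solution with $p\equiv0$ has $\cL q=0$, and hence $q=0$. By LaSalle's invariance principle \cite[Corollary 4.2]{Khalil}, the origin is asymptotically stable. The system is linear and time-invariant, so the stability is exponential.
\end{proof}

\subsection{The Control Agent and the Main Theorem}

We now state Algorithm 1 of \cite{KLS}. The informer always runs its part of (E3). Agent $i$ runs (E1)--(E3) and filters the results as follows. It sets $\unu_i:=\max\{\nu_i,1/2\}$. It stores matrices $\uX_i$ and $\uY_i$, with arbitrary nonsingular initial values. At each multiple of a period $T>0$, it overwrites $\uX_i$ by $X_i$ if $X_i$ is nonsingular, and it does the same for $\uY_i$. It then computes
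\begin{align*}
\uF_i&=-B_i^\top\uX_i^{-1}/\unu_i,\qquad \uL_i=-\uY_i^{-1}C_i^\top/\unu_i,\\
\theta_i&=\|A\|+\|\uY_i^{-1}\|+2\|\uX_i^{-1}\|,\\
\kappa_i&=\|M_i\|\,\|M_i^{-1}\|/\beta,\qquad M_i=\diag(\uX_i^{-1}/\unu_i,\ \unu_i\uY_i),\\
\gamma_i&=1+\frac{\unu_i^2}{4}\Big(\theta_i+\theta_i^2\kappa_i+4\|\uX_i^{-1}\|^2\kappa_i\sqrt{1+\theta_i^2\kappa_i^2}\Big).
\end{align*}
It applies $u_i=\uF_i\hat x_i$, where
\begin{equation}\label{eq:obs1}
\dot{\hat x}_i=(A+\unu_iB_i\uF_i)\hat x_i+\unu_i\uL_i(C_i\hat x_i-y_i)-\gamma_i(\cL\hat x)_i .
\end{equation}

A \emph{configuration} consists of the set of active agents and all communication edges, including those of the informer. As in \cite{KLS}, the configuration is constant between the event times $0=t_0<t_1<\cdots$.

\begin{assmpt}\label{ass:main}
At all times, the graph of the active agents is undirected, unweighted, and connected, and the plant with the active channels is controllable and observable.
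\end{assmpt}

The estimators do not depend on $x$ or $\hat x$. So, along any solution of the estimators, the vector $\zeta:=(x,\hat x_1-x,\dots,\hat x_N-x)$ obeys a linear equation
\begin{equation}\label{eq:ltv}
\dot\zeta=\Omega(t)\zeta .
\end{equation}
The matrix $\Omega(t)$ is a continuous function of the values $(\uX_i,\uY_i,\unu_i)$, $i=1,\dots,N$, on the set where the matrices are nonsingular and $\unu_i\ge1/2$.

\begin{thm}[{\cite[Theorem 4]{KLS}}]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let the agents and the informer run the above algorithm, and suppose that no event occurs after $t_k$. Then, whatever the states at time $t_k$, the matrix $\Omega(t)$ converges to the matrix $\Omega_*$ of the time-invariant closed loop \eqref{eq:plant}, \eqref{eq:obs} with the gains \eqref{eq:gains} and a constant $\gamma=\gamma_*$. The matrix $\Omega_*$ is Hurwitz, and \eqref{eq:ltv} is exponentially stable on $[t_k,\infty)$. In particular, $x(t)\to0$.
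\end{thm}

\begin{proof}
By Lemma~\ref{lem:pi}, $(X_i,Y_i,\nu_i)\to(X_*/N,Y_*/N,N)$. The limit matrices are nonsingular, so all sufficiently late samples are accepted. Also $N>1/2$. Hence $(\uX_i,\uY_i,\unu_i)$ has the same limit, and $\uF_i$ and $\uL_i$ converge to the gains \eqref{eq:gains}.

Apply Theorem~\ref{thm:sep} to these gains, with $M$ and $Q$ from Lemma~\ref{lem:bass} and with
\[
f=N\|X_*^{-1}\|,\qquad \ell=N\|Y_*^{-1}\|,\qquad \mu=4/N^2 .
\]
These choices of $f$ and $\ell$ are allowed by \eqref{eq:normal}. We have $\|\uX_i^{-1}\|\to f$, $\theta_i\to\theta$, $M_i\to M$, and $\kappa_i\to\kappa$. Therefore every $\gamma_i$ converges to
\[
\gamma_*=1+\frac1\mu\Big(\theta+\theta^2\kappa+4f^2\kappa\sqrt{1+\theta^2\kappa^2}\Big),
\]
which satisfies \eqref{eq:theta}. Thus $\Omega(t)\to\Omega_*$, and $\Omega_*$ is Hurwitz.

Let $P>0$ solve $P\Omega_*+\Omega_*^\top P=-2I$. There is $\tau$ such that
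\begin{equation}\label{eq:late}
P\Omega(t)+\Omega(t)^\top P\le-I\qquad\text{for }t\ge t_k+\tau .
\end{equation}
From then on, $\zeta^\top P\zeta$ decays at least at the rate $1/\|P\|$. On $[t_k,t_k+\tau]$ the stored matrices take finitely many nonsingular values, so $\|\Omega(t)\|\le c_1$ there for some $c_1$. On this interval $|\zeta|$ grows at most by the factor $e^{c_1\tau}$. Hence
\begin{equation}\label{eq:decay}
|\zeta(t)|^2\le c_2e^{-2\lambda(t-t')}|\zeta(t')|^2,\qquad t\ge t'\ge t_k,
\end{equation}
where $2\lambda=1/\|P\|$, and $c_2\ge1$ depends only on $P$, $c_1$, and $\tau$.
\end{proof}

\section{Dwell-time Analysis}\label{sec:dwell}

\subsection{Restrictions needed for a dwell-time}

The constant $c_2$ in \eqref{eq:decay} depends on the states of the estimators and filters at the last event. To control it over infinitely many events, \cite{KLS} imposes the following restrictions.
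\begin{enumerate}
\item[(R1)] There are only $\bar N$ channels. Hence only finitely many configurations satisfy Assumption~\ref{ass:main}. Put $\epsilon_X:=1/(2\bar N\max\|X_*^{-1}\|)$, with the maximum taken over these configurations, and define $\epsilon_Y$ likewise.
\item[(R2)] A sample $X_i$ is accepted if and only if $X_i\ge\epsilon_XI$, and initially $\uX_i\ge\epsilon_XI$. The same rule applies to $Y_i$, with $\epsilon_Y$.
\item[(R3)] An agent that joins at $t_k>0$ sets $\uX_i=\epsilon_XI$ and $\uY_i=\epsilon_YI$. It copies $(\hat x_i,X_i,Z_i,Y_i,W_i,\nu_i,\psi_i)$ from a neighboring agent that either was already active or has already made its own copy.
\end{enumerate}
Rule (R3) presupposes, as in \cite{KLS}, that at least one agent stays active through each event. Let
\[
V(t):=|x(t)|^2+\sum_{i\in\cN(t)}|\hat x_i(t)-x(t)|^2=|\zeta(t)|^2 .
\]

\begin{thm}[{\cite[Theorem 5]{KLS}}]\label{thm:dwell}
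Under Assumption~\ref{ass:main} and (R1)--(R3), for every initial configuration and initial state there are $\tau_d,m,\lambda>0$ such that
\[
V(t)\le me^{-\lambda t}V(0),\qquad t\ge0,
\]
for every sequence of events with $t_{k+1}-t_k\ge\tau_d$ for all $k\ge0$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:dwell}}

The idea is to use a norm that copying cannot increase. Let $\xi$ be the list of all $X_i$, $Y_i$, $\nu_i$ and all differences $Z_i-Z_j$, $W_i-W_j$, $\psi_i-\psi_j$. We allow $i=j$, and we include the informer for $\nu$ and $\psi$. Let $\|\xi\|_\infty$ be the largest norm of an entry. By (R3), each entry just after an event was an entry just before it. Thus
\begin{equation}\label{eq:copy}
\|\xi(t_k)\|_\infty\le\|\xi(t_k^-)\|_\infty .
\end{equation}

The largest pairwise difference is a norm on zero-sum lists. So Lemma~\ref{lem:pi} gives a limit $\xi_*^k$, determined by the configuration on $[t_k,t_{k+1})$, such that on this interval
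\[
\|\xi(t)-\xi_*^k\|_\infty\le ce^{-\alpha(t-t_k)}\|\xi(t_k)-\xi_*^k\|_\infty .
\]
By (R1), we can choose $c\ge1$, $\alpha>0$, and a bound $r\ge\|\xi_*^k\|_\infty$ that serve all configurations. Enlarge $r$ so that $\|\xi(0)\|_\infty\le2r$. Assume from now on that events are at least $\tau_0:=\alpha^{-1}\ln(3c)$ apart. If $\|\xi(t_k)\|_\infty\le2r$, then
\begin{equation}\label{eq:unif}
\|\xi(t)-\xi_*^k\|_\infty\le3cr\,e^{-\alpha(t-t_k)},\qquad t\in[t_k,t_{k+1}),
\end{equation}
and \eqref{eq:copy} gives $\|\xi(t_{k+1})\|_\infty\le2r$. By induction, \eqref{eq:unif} holds for all $k$.

It follows that $X_i$, $Y_i$, and $\nu_i$ are uniformly bounded. By (R2) and (R3), the stored matrices then stay in a fixed compact set of positive definite matrices. Hence $\|\Omega(t)\|\le c_1$ for all $t$, with one constant $c_1$.

Next, $X_*/N\ge2\epsilon_XI$ and $Y_*/N\ge2\epsilon_YI$ in every configuration. So by \eqref{eq:unif}, all samples are accepted once a fixed delay has passed since the last event. One period later, each stored matrix is a sample of age at most $T$. By \eqref{eq:unif} and continuity, there is thus a single $\tau$ for which \eqref{eq:late} holds on every interval $[t_k+\tau,t_{k+1})$, with the matrix $P$ of the current configuration. There are finitely many such $P$. Therefore \eqref{eq:decay} holds on each $[t_k,t_{k+1})$, with constants $c_2$ and $\lambda$ that depend neither on $k$ nor on the sequence of events.

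At an event, $x$ is continuous and each error $\hat x_i-x$ equals one of the earlier errors. So $V(t_k)\le\bar NV(t_k^-)$. As in the usual dwell-time argument \cite{Morse}, choose
\[
\tau_d:=\max\{\tau_0,\ \lambda^{-1}\ln(\bar Nc_2)\}.
\]
With $\delta:=t_{k+1}-t_k\ge\tau_d$, we get
\[
V(t_{k+1})\le\bar Nc_2e^{-2\lambda\delta}V(t_k)\le e^{-\lambda\delta}V(t_k).
\]
Thus $V(t_k)\le e^{-\lambda t_k}V(0)$, and one more use of \eqref{eq:decay} proves the theorem with $m=c_2$. \qed

\section{Conclusion}

For a jointly controllable and observable plant on a fixed undirected connected graph, stability of the controller of Kim, Lee, and Shim follows from one eigenvector computation and one energy identity. The computation shows that the coupling gain chosen by the agents is larger than the argument needs, since \eqref{eq:sigma} suffices. Under restrictions (R1)--(R3), a dwell-time follows from the further fact that copying states does not increase a maximum norm.

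\end{document}
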